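# Accelerated Parallel Block Upper-Approximation Minimization and Its Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

[**Abstract**] Dai and Weng proved an $O(1/t)$ rate for synchronous parallel block methods built from upper-approximation functions. Their hypotheses control, through constants $G=(G_1,\dots,G_K)$, how these functions vary with the base point, and do not require Lipschitz block gradients. Under the same hypotheses, and without bounded level sets, we give a method whose expected error after $t$ rounds on $p$ processors is
$$O\Big(\big(\|G\|_2+\|G\|_{2/5}/p^2\big)\,R^2/t^2\Big),$$
where $R$ is the initial distance to a solution. We prove that, for every $G$ and $p$, no randomized method can improve this by more than a factor $O(\sqrt{1+\ln K})$. When all constants equal $G_{\max}$, the minimax rate is exactly $\Theta\big(K^{5/2}G_{\max}R^2/(pt)^2\big)$.

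[**Key Words**] Block Coordinate Descent; Synchronous Parallel Computation; Acceleration; Oracle Complexity

## 1 Introduction

We study the convex composite problem
$$\min\ f(x)=g(x_1,\dots,x_K)+\sum_{i=1}^K h_i(x_i)\quad\text{subject to } x_i\in X_i. \tag{1.1}$$
The sets $X_i\subset\mathbb R^{n_i}$ are closed and convex, and $X=X_1\times\dots\times X_K$. The function $g$ is continuously differentiable near $X$ and convex in each block, and each $h_i$ is closed, proper and convex.

Access to $g$ is through block upper approximations $u_i(\cdot\,;x)$ whose gradients are $G_i$-Lipschitz in the base point $x$. In one *round*, each of $p\le K$ processors works with one such function. We ask how small the error can be after $t$ rounds. Throughout, $\|G\|_q=(\sum_iG_i^q)^{1/q}$.

### 1.1 Related Work

Hong et al. [10] established $O(1/t)$ rates for sequential block upper-bound minimization, and an accelerated rate for a two-block case. Dai and Weng [6] treated Jacobi updates with their algorithms PSUM ($p=K$) and RPSUM ($p<K$). Both of their bounds are of order $1/t$. The bound for PSUM is at least $8KG_{\max}R_0^2/t$ for every choice of its parameter, where $R_0$ is the radius of the initial level set.

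Accelerated coordinate methods [1, 8, 16] have rate $O(1/t^2)$ in terms of Lipschitz constants of the block gradients. The hypotheses of [6] allow all of these constants to be infinite. Diakonikolas and Orecchia [7] remove the dependence on the constant of one block. Chorobura and Necoara [5] run coordinate descent on the Moreau envelope, assuming that the proximal map of the whole objective is easy. Luo et al. [12] obtain communication bounds for saddle problems that depend only on the coupling.

The strongest earlier tool we know that applies under the hypotheses of [6] is the accelerated proximal extragradient method of Monteiro and Svaiter [13]; see also [11]. One full Jacobi sweep with proximal weight of order $\|G\|_2$ meets its error criterion. This gives the rate
$$O\big((K/p)^2\,\|G\|_2\,R^2/t^2\big). \tag{1.2}$$
We regard (1.2) as known and use it as the benchmark.

### 1.2 Motivation

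The method behind (1.2) visits all blocks equally often, however weakly some of them are coupled. Moreover, for $p=1$ and equal constants, (1.2) grows like $K^{5/2}$, whereas randomized methods for block-smooth problems achieve $K^2$. We show that the first loss can be removed and the second cannot.

### 1.3 Contributions

1. We propose an accelerated method, APSUM, with expected error $O((\|G\|_2+\|G\|_{2/5}/p^2)R^2/t^2)$ (Theorem 3.1). Since $\|G\|_{2/5}\le K^2\|G\|_2$, this is never worse in order than (1.2). It is better by a factor of order $(K/p)^2$ when, for example, $G_i=i^{-3}$.

2. We prove a lower bound for all randomized methods, with no linear-span restriction, even if each query returns the entire function $u_i(\cdot\,;x)$ (Theorem 3.2). It matches the upper bound within $O(\sqrt{1+\ln K})$ for every $G$ and $p$.

3. In the parameters $K$, $p$ and $G_{\max}$ used in [6], the two bounds match up to an absolute constant (Corollary 3.1).

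Several tools are borrowed. Unbiased estimation of a proximal point by random truncation comes from [2, 3, 4], and square-root sampling frequencies come from [1, 16]. The lower bound uses a smoothed maximum over hidden directions [9, 14] and the idea from [17] of charging many queries for each link of a chain.

The new ingredients are a contraction estimate for Jacobi sweeps with unequal weights, a truncation that also decides which blocks are touched, and a convex link that a minority of blocks cannot advance.

### 1.4 Outline

Section 2 gives the assumptions and the algorithm. Section 3 proves the upper and lower bounds. Section 4 contains an application, and Section 5 discusses what remains open.

## 2 The APSUM Algorithm

### 2.1 Preliminaries

We write $x_{-i}$ for $x$ without block $i$, and $\Pi$ for the Euclidean projection onto $X$, which acts blockwise. The indicator of $X_i$ is absorbed into $h_i$, and $h(x)=\sum_ih_i(x_i)$. All iterates below stay in the affine hull of $X$. By working in that hull, we may assume that each $X_i$ has nonempty interior.

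A *$p$-processor method* knows $X$, $h$, $G$ and a starting point $x^0\in X$. In each round it chooses at most $p$ pairs $(i,x)$ with $x\in X$, as measurable functions of its random seed and of earlier answers. It then receives the functions $u_i(\cdot\,;x)$. After $t$ rounds it outputs a point of $X$. Vector operations and projections are not counted.

### 2.2 Main Assumptions

**Assumption A.** The function $f$ is proper and convex, and has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. We put $f^*=f(x^*)$.

**Assumption B** (as in [6]). Each $u_i(\cdot\,;x)$ is differentiable, and for all $x,x'\in X$ and $z_i\in X_i$:

1. $u_i(x_i;x)=g(x)$;
2. $u_i(z_i;x)\ge g(z_i,x_{-i})$;
3. $\nabla u_i(x_i;x)=\nabla_ig(x)$;
4. $\|\nabla u_i(z_i;x)-\nabla u_i(z_i;x')\|\le G_i\|x-x'\|$.

We number the blocks so that $G_1\ge\dots\ge G_K>0$.

### 2.3 The Algorithm

Put $c=13\|G\|_2$. Let $m_i\ge0$ be the largest integer such that
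$$c_i:=c\,4^{-m_i}\ \ge\ 13\min\big\{\|G\|_2,\ G_i^{4/5}\|G\|_{2/5}^{1/5}\big\}.$$
Then $c\ge c_1\ge\dots\ge c_K$. Using either entry of the minimum in place of $c_i$ would make $\sum_iG_i^2/c_i^2$ equal to $1$. Also, $c_i$ is less than four times the right side. Hence
$$\sum_i\frac{G_i^2}{c_i^2}\le\frac2{169}\le\theta^2\quad\text{with }\theta:=\frac19,\qquad\qquad \sum_i2^{-m_i}\le2\sqrt{\frac{\|G\|_{2/5}}{\|G\|_2}}. \tag{2.1}$$

Let $C$ be the operator that multiplies block $i$ by $c_i$, and let $\|x\|_C^2=\langle Cx,x\rangle$. For a base point $x\in X$ and an arbitrary center $y$, fix
$$P_i(x;y)\in\operatorname*{argmin}_{z_i\in X_i}\ u_i(z_i;x)+h_i(z_i)+\frac{c_i}2\|z_i-y_i\|^2 . \tag{2.2}$$
A minimizer exists, because B.2 and block convexity make the objective coercive. This is the PSUM subproblem with the center separated from the base point. We write $P=(P_1,\dots,P_K)$ and $I_s=\{i:m_i\le s\}$.

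**Algorithm 1** APSUM for Problem (1.1), with $\bar k$ iterations

1. Set $v^0=x^0$.
2. For $k=0,\dots,\bar k-1$:
   - Set $y^k=(kx^k+2v^k)/(k+2)$ and $w^0=\Pi y^k$.
   - Draw $N=N_k$ independently, with $\Pr(N=s)=2^{-s-1}$ for $s\ge0$.
   - For $s=0,\dots,N$, compute $w_i^{s+1}=P_i(w^s;y^k)$ **in parallel** for $i\in I_s$, and keep $w_i^{s+1}=w_i^s$ for $i\notin I_s$.
   - Set $\zeta^k=C(y^k-w^0)+2^{N+1}C(w^N-w^{N+1})$.
   - Set $x_i^{k+1}=y_i^k-\dfrac{2^{m_i}}{25c}\zeta_i^k$ for all $i$, and $v^{k+1}=v^k-\dfrac{k+1}{1250c}\zeta^k$.
3. Output $\hat x=P(\Pi x^{\bar k};x^{\bar k})$.

Sweep $s$ takes $\lceil|I_s|/p\rceil$ rounds and is performed with probability $2^{-s}$. By (2.1), the expected number of rounds per iteration is at most
$$2+\frac2p\sum_i2^{-m_i}\ \le\ W:=\frac{4\Lambda}{\|G\|_2^{1/2}},\qquad\text{where }\ \Lambda:=\|G\|_2^{1/2}+\frac{\|G\|_{2/5}^{1/2}}p . \tag{2.3}$$

To respect a fixed budget of $t\ge2\lceil K/p\rceil$ rounds, take $\bar k=\lfloor t/(4W)\rfloor$ and draw $N_0,\dots,N_{\bar k-1}$ in advance. Redraw the whole sequence until Step 2 would use at most $t/2$ rounds. This needs no queries, and we call the result *APSUM with budget $t$*. It does not use $R$.

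## 3 Convergence Analysis

### 3.1 Convergence Analysis for APSUM

Assumption B bounds the influence of the other blocks on block $j$. The same constant bounds the influence of block $j$ on the others.

**Proposition 3.1.** Suppose Assumption B holds. If $x,x'\in X$ differ only in block $j$, then
$$\|\nabla_{-j}g(x)-\nabla_{-j}g(x')\|\le G_j\|x_j-x_j'\|.$$

*Proof.* By B.3 and B.4, $\nabla_jg(z_j,q)=\nabla u_j(z_j;(z_j,q))$ is $G_j$-Lipschitz in $q\in X_{-j}$. Therefore
$$q\mapsto g(x_j,q)-g(x'_j,q)=\int_0^1\big\langle\nabla_jg(x_j'+s(x_j-x_j'),q),\,x_j-x_j'\big\rangle\,ds$$
is $G_j\|x_j-x_j'\|$-Lipschitz. Its gradient has at most this norm in the interior of $X_{-j}$, and by continuity on all of $X_{-j}$. □

For $x,z\in X$, define the residual $r(z,x)$ by $r_i(z,x)=\nabla_ig(z)-\nabla u_i(z_i;x)$.

**Proposition 3.2.** Suppose Assumption B holds. For $\alpha\in\{0,\frac12\}$,
$$\|C^{-\alpha}r(z,x)\|\le2\theta\,\|C^{1-\alpha}(z-x)\|. \tag{3.1}$$

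*Proof.* Put $d=z-x$ and $q^j=(z_1,\dots,z_j,x_{j+1},\dots,x_K)$. Then $r=\rho+\sum_j\Delta^j$, where
$$\rho_i=\nabla_ig(q^i)-\nabla u_i(z_i;x),\qquad \Delta^j_i=\begin{cases}\nabla_ig(q^j)-\nabla_ig(q^{j-1}),&i<j,\\0,&i\ge j.\end{cases}$$

We have $\nabla_ig(q^i)=\nabla u_i(z_i;q^i)$, and $c_j\ge c_i$ for $j\le i$. Thus
$$c_i^{-\alpha}\|\rho_i\|\le c_i^{-\alpha}G_i\|q^i-x\|\le\frac{G_i}{c_i}\|C^{1-\alpha}d\|,$$
and (2.1) gives $\|C^{-\alpha}\rho\|\le\theta\|C^{1-\alpha}d\|$.

The vector $\Delta^j$ is supported on blocks with $c_i\ge c_j$. Proposition 3.1 and the Cauchy–Schwarz inequality give
$$\sum_j\|C^{-\alpha}\Delta^j\|\le\sum_j\frac{G_j}{c_j}\,c_j^{1-\alpha}\|d_j\|\le\theta\|C^{1-\alpha}d\|.$$
Adding the two bounds proves (3.1). □

We measure progress with the weighted Moreau envelope
$$\varphi(y)=\min_x\ f(x)+\tfrac12\|x-y\|_C^2,$$
whose minimizer we denote by $\bar x(y)$. We use the following standard facts. The function $\varphi$ is convex and differentiable, $\nabla\varphi(y)=C(y-\bar x(y))$, $\min\varphi=\varphi(x^*)=f^*$, and
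$$\varphi(y')\le\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle+\tfrac12\|y'-y\|_C^2. \tag{3.2}$$
Assumptions A and B are in force for the rest of this subsection.

**Lemma 3.1 (Jacobi Sweep).** For all $y$ and all $x\in X$, with $\bar x=\bar x(y)$:

(a) $\|C(P(x;y)-\bar x)\|\le\frac12\|C(x-\bar x)\|$;

(b) $f(P(\Pi y;y))\le\varphi(y)$.

*Proof.* Let $z=P(x;y)$ and $\delta=z-\bar x$. The optimality conditions are
$$c_i(y_i-z_i)-\nabla u_i(z_i;x)\in\partial h_i(z_i),\qquad c_i(y_i-\bar x_i)-\nabla_ig(\bar x)\in\partial h_i(\bar x_i). \tag{3.3}$$

(a) Monotonicity of $\partial h_i$ gives
$$c_i\|\delta_i\|^2\le\langle r_i(\bar x,x),\delta_i\rangle-\langle\nabla u_i(z_i;x)-\nabla u_i(\bar x_i;x),\delta_i\rangle .$$
By B.3 and B.4, $\|\nabla u_i(q;x)-\nabla_ig(q,x_{-i})\|\le G_i\|q-x_i\|$ for $q\in X_i$. The map $\nabla_ig(\cdot,x_{-i})$ is monotone, and $G_i\le\theta c_i$. Hence
$$\begin{aligned}c_i\|\delta_i\|&\le\|r_i(\bar x,x)\|+G_i\big(\|z_i-x_i\|+\|\bar x_i-x_i\|\big)\\&\le\|r_i(\bar x,x)\|+\theta c_i\big(\|\delta_i\|+2\|\bar x_i-x_i\|\big).\end{aligned}$$
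Take the Euclidean norm over $i$ and use (3.1) with $\alpha=0$. This gives $(1-\theta)\|C\delta\|\le4\theta\|C(x-\bar x)\|$, which is (a).

(b) Take $x=\Pi y$. Since $f$ is convex, $\nabla g(z)+\partial h(z)\subset\partial f(z)$. By (3.3), $r(z,x)$ is therefore a subgradient at $z$ of $f+\frac12\|\cdot-y\|_C^2$. This function is $1$-strongly convex in $\|\cdot\|_C$, so
$$\varphi(y)\ge f(z)+\tfrac12\|z-y\|_C^2-\tfrac12\|C^{-1/2}r(z,x)\|^2 .$$
By (3.1) with $\alpha=\frac12$ and blockwise nonexpansiveness of $\Pi$,
$$\|C^{-1/2}r(z,x)\|\le2\theta\|z-\Pi y\|_C\le\|z-y\|_C .$$
This proves (b). □

**Lemma 3.2 (Unbiased Gradient Estimate).** Fix an iteration and condition on the past. Let $\xi=\nabla\varphi(y^k)$ and $Q=\sum_i2^{m_i}\|\xi_i\|^2$. Then
$$E\zeta^k=\xi,\qquad E\|\zeta^k\|^2\le25Q .$$

*Proof.* Continue the inner recursion for all $s\ge0$. The resulting sequence does not depend on $N$. Put
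$$\bar x=\bar x(y^k),\qquad e_s=\|C(w^s-\bar x)\|,\qquad \mu_s=\sum_{i:\,m_i\ge s}\|\xi_i\|^2 .$$

Nonexpansiveness of the projection gives $c_i\|w_i^0-\bar x_i\|\le\|\xi_i\|$. For $i\notin I_s$ we have $w_i^{s+1}=w_i^0$. Applying Lemma 3.1(a) to the blocks in $I_s$, we get
$$e_0^2\le\mu_0,\qquad e_{s+1}^2\le\tfrac14e_s^2+\mu_{s+1}.$$
Since $\sum_s2^s\mu_s\le2Q$, every partial sum $\Sigma$ of $\sum_s2^se_s^2$ satisfies $\Sigma\le\Sigma/2+2Q$. Thus $\sum_s2^se_s^2\le4Q$.

In particular $w^s\to\bar x$ geometrically, and
$$E\zeta^k=C(y^k-w^0)+\sum_{s\ge0}C(w^s-w^{s+1})=C(y^k-\bar x)=\xi .$$
The variance of $\zeta^k$ is at most the second moment of its random term, which is at most
$$\sum_s2^{s+1}(e_s+e_{s+1})^2\le6\sum_s2^se_s^2\le24Q.$$
Adding $\|\xi\|^2\le Q$ completes the proof. □

**Lemma 3.3 (Expected Sufficient Descent).** In the notation of Lemma 3.2,
$$E\varphi(x^{k+1})\le\varphi(y^k)-\frac Q{50c}.$$

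*Proof.* We have $E\langle\xi,x^{k+1}-y^k\rangle=-Q/(25c)$. Since $c_i4^{m_i}=c$,
$$E\|x^{k+1}-y^k\|_C^2=\frac{E\|\zeta^k\|^2}{625c}\le\frac Q{25c}.$$
Substitute both into (3.2). □

**Theorem 3.1.** Suppose Assumptions A and B hold. The output of Algorithm 1 satisfies
$$Ef(\hat x)-f^*\le\frac{2500\,cR^2}{(\bar k+1)^2}. \tag{3.4}$$
For $t\ge2\lceil K/p\rceil$, APSUM with budget $t$ uses at most $t$ rounds, and with an absolute constant $\kappa_1$,
$$Ef(\hat x)-f^*\le\kappa_1\Big(\|G\|_2+\frac{\|G\|_{2/5}}{p^2}\Big)\frac{R^2}{t^2}. \tag{3.5}$$

*Proof.* Put $\eta_k=\frac{k+1}{1250c}$ and $H_k=\frac{k(k+1)}{2500c}$. Then
$$H_{k+1}=H_k+\eta_k,\qquad H_{k+1}y^k=H_kx^k+\eta_kv^k,\qquad 625c\,\eta_k^2\le H_{k+1}.$$
Condition on the past at iteration $k$. Convexity of $\varphi$, applied at $x^k$ and $x^*$, gives
$$H_{k+1}(\varphi(y^k)-f^*)\le H_k(\varphi(x^k)-f^*)+\eta_k\langle\xi,v^k-x^*\rangle .$$
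Lemma 3.2 gives
$$\tfrac12E\|v^{k+1}-x^*\|^2\le\tfrac12\|v^k-x^*\|^2-\eta_k\langle\xi,v^k-x^*\rangle+\tfrac{25}2\eta_k^2Q .$$
Add these two inequalities to $H_{k+1}$ times Lemma 3.3. The total coefficient of $Q$ is nonpositive. Hence the expectation of
$$H_k(\varphi(x^k)-f^*)+\tfrac12\|v^k-x^*\|^2$$
is nonincreasing in $k$.

It follows that $E\varphi(x^k)-f^*\le1250cR^2/(k(k+1))$ for $k\ge1$. For $k=0$ we have $\varphi(x^0)-f^*\le cR^2/2$. Lemma 3.1(b) now gives (3.4).

With $\bar k=\lfloor t/(4W)\rfloor$, Step 2 uses at most $t/4$ rounds in expectation, by (2.3). So it uses at most $t/2$ rounds with probability at least $1/2$. Conditioning on this event at most doubles the expectation of the nonnegative error. Step 3 uses $\lceil K/p\rceil\le t/2$ rounds.

Since $\bar k+1\ge t/(4W)$, the expected error is at most $80000\,cW^2R^2/t^2$. Finally $cW^2=208\Lambda^2$, which gives (3.5). □

### 3.2 Lower Bound for All Parallel Methods

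Let $\mathcal E_p(t;G,R)$ be the infimum, over $p$-processor methods with $t$ rounds, of the worst expected error over instances of any dimension that satisfy Assumptions A and B.

The hard instances use the smoothed maximum
$$\Psi(\tau)=\max_{\pi\ge0,\ \sum_j\pi_j=1}\ \langle\pi,\tau\rangle-\tfrac12\|\pi\|^2,\qquad\tau\in\mathbb R^T .$$
This function is convex and nondecreasing. Its gradient is the projection onto the simplex, so it is $1$-Lipschitz and has entries $(\tau_j-\tau_0)_+\le1$ for some threshold $\tau_0$. Consequently
$$\max\tau-\tfrac12\le\Psi(\tau)\le\max\tau,\qquad \partial_j\Psi(\tau)=0\ \text{ if }\ \tau_j\le\max\tau-1. \tag{3.6}$$

A *chain* of length $T$ on a set $B$ of blocks consists of a convex $C^1$ *link* $\ell:\mathbb R^B\to\mathbb R$ and matrices $A_i\in\mathbb R^{T\times d}$, $i\in B$, with rows $a_{ij}$. It defines
$$s^j(x)=(\langle a_{ij},x_i\rangle)_{i\in B},\qquad\tau_j(x)=\ell(s^j(x))-6j,\qquad g(x)=\Psi(\tau(x)).$$
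With $\pi(x)=\nabla\Psi(\tau(x))$ and positive numbers $b_i$, put
$$u_i(z_i;x)=g(x)+\sum_{j=1}^T\pi_j(x)\big[\tau_j(z_i,x_{-i})-\tau_j(x)\big]+b_i^2\|z_i-x_i\|^2. \tag{3.7}$$

**Proposition 3.3.** Suppose that, for all $i\in B$, we have $\|A_i\|\le\sqrt2$ and $|\partial_i\ell|\le b_i$, and that $\partial_i\ell(s)$ is $b_i\|b\|$-Lipschitz in $s_{-i}$. Then $g$ is convex, and (3.7) satisfies Assumption B with constants $6b_i\|b\|$.

*Proof.* Convexity holds because $\Psi$ is convex and nondecreasing and each $\tau_j$ is convex. Conditions B.1 and B.3 are immediate. Condition B.2 follows from the $1$-Lipschitz gradient of $\Psi$ and
$$\|\tau(z_i,x_{-i})-\tau(x)\|\le\sqrt2\,b_i\|z_i-x_i\|.$$

For B.4, write
$$\nabla u_i(z_i;x)=A_i^{\top}\Big(\pi_j(x)\,\partial_i\ell\big(s^j(z_i,x_{-i})\big)\Big)_{j\le T}+2b_i^2(z_i-x_i).$$
We have $\sum_j\|s^j(x)-s^j(x')\|^2\le2\|x-x'\|^2$, and hence $\|\pi(x)-\pi(x')\|\le\sqrt2\|b\|\,\|x-x'\|$. Replace $x$ by $x'$ first in $\pi$, then in $\partial_i\ell$ (using $0\le\pi_j\le1$), and then in the last term. Each replacement changes the gradient by at most $2b_i\|b\|\,\|x-x'\|$. □

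We use two links, each with an associated vector $\omega\in\mathbb R^B$.

* **Linear link.** Here $B=\{1,\dots,K\}$, $\omega=G/\|G\|_2$ and $\ell(s)=\langle\omega,s\rangle$. We take $b=\omega$.

* **Deviation link.** Here $|B|=\nu$ and $\omega=(1,\dots,1)$. With $\bar s$ the mean of $s$ and $\psi(q)=\sqrt{1+q^2}$,
$$\ell(s)=\bar s+\frac2\nu\sum_{i\in B}\psi(s_i-\bar s).$$
We take $b_i=5/\nu$.

The linear link clearly meets the conditions of Proposition 3.3. For the deviation link,
$$\partial_i\ell(s)=\frac1\nu+\frac2\nu\Big[\psi'(s_i-\bar s)-\frac1\nu\sum_{i'}\psi'(s_{i'}-\bar s)\Big],$$
and $|\psi'|,|\psi''|\le1$. So $|\partial_i\ell|\le5/\nu$. A change $\delta$ with $\delta_i=0$ moves each of the two terms in brackets by at most $\|\delta\|/\sqrt\nu$. The Lipschitz constant in $s_{-i}$ is thus at most $4\nu^{-3/2}\le b_i\|b\|$. The constants in Assumption B are therefore $6\omega_i$ for the linear link and $150\nu^{-3/2}$ for the deviation link.

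Call a number *small* if its absolute value is at most $K^{-1/2}$. The links have three further properties.

* **(L1)** If all $s_i$ are small, then $\ell(s)\le4$.
* **(L2)** We have $\ell(s)\ge-1$ if all $s_i$ are small (linear link), or if at least $\nu/2$ of them are small (deviation link).
* **(L3)** $\ell(-7T\omega)\le2-7T$.

For the linear link these are immediate, and so is (L3) for the deviation link. For (L1), Jensen's inequality gives $\ell\le1+2\sqrt2$. For (L2), the small entries alone give $\ell\ge\bar s+(|\bar s|-1)\ge-1$.

Let $X_i$ be the ball of radius $8T^{3/2}\omega_i$ about $0$. Let $x^0=0$, and let $h_i$ be the indicator of $X_i$. Call the chain *regular* if all $T$ singular values of each $A_i$ lie in $[7/8,\sqrt2]$.

For a regular chain, the equation $A_ix_i=-7T\omega_i\mathbf 1$ has a solution in $X_i$. By (L3) and (3.6), $\min_Xg\le-7T-4$. Using (3.6) again,
$$\ell(s^T(x))\ge-1\quad\Longrightarrow\quad g(x)-\min_Xg\ge T. \tag{3.8}$$

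We also use sums of chains on disjoint sets of blocks. The upper approximation for a block is then (3.7) plus the values of the other chains at $x$. A block in no chain has $X_i=\{0\}$ and $u_i(\cdot\,;x)\equiv g(x)$.

Each chain may be rescaled to $\alpha g(x/\beta)$, together with its sets and upper approximations. This multiplies the constants in Assumption B by $\alpha/\beta^2$, the radii by $\beta$, and the gap in (3.8) by $\alpha$. The next lemma is written in unscaled coordinates and is unaffected by rescaling.

**Lemma 3.4 (Hidden Directions).** Fix a $p$-processor method with $t$ rounds and a sum of chains. Let the rows $a_{ij}$ be independent $N(0,I_d/d)$ vectors. With probability tending to $1$ as $d\to\infty$, all chains are regular, and the output $\hat x$ satisfies $\ell(s^T(\hat x))\ge-1$ for

* every linear chain with $T>t$, and
* every deviation chain whose blocks received fewer than $\nu T/2$ queries in total.

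*Proof.* Regularity follows because $A_iA_i^\top\to I_T$ in probability. If the method is undefined on answers from an irregular instance, extend it arbitrarily.

List the queries round by round, and give each query to a chain a *phase*. For a linear chain, the phase is the number of the round. For a deviation chain, the $q$-th query to that chain has phase $\lceil q/\lceil\nu/2\rceil\rceil$. A query $(i,x)$ of phase $J$ is said to *expose* the rows $a_{ij}$ with $j\le J$. Regard the output as a point chosen in round $t+1$.

Consider an auxiliary run in which a query of phase $J$ is answered by (3.7) with the sum restricted to $j\le J$. Such an answer depends on the matrices only through the rows it exposes and the numbers $\langle a_{i'j'},x_{i'}\rangle$.

Fix $(i,j)$, and condition on the seed and on all other rows. Up to and including the round in which $a_{ij}$ is first exposed, every chosen point is a function of the values $\langle a_{ij},x_i\rangle$ at earlier points. There are at most $pt+1$ such points. Apply Gram–Schmidt to their $i$-th blocks. By rotation invariance, the coordinate of $a_{ij}$ along each new direction is $N(0,1/d)$ given the earlier coordinates. So the projection of $a_{ij}$ onto their span has expected squared norm at most $(pt+1)/d$.

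The radius of $X_i$ does not depend on $d$. By Markov's inequality and a union bound, the following event has probability tending to $1$:

$(*)$ At every chosen point $x$, the number $\langle a_{ij},x_i\rangle$ is small for every row not exposed in an earlier round.

Assume $(*)$, and consider a query of phase $J<T$. No row of its chain with index $j>J$ has been exposed. By (L1), $\tau_j(x)\le4-6j\le-2-6J$ for all $j>J$.

Among the rows with index $J$, earlier rounds exposed none in the linear case and at most $\lceil\nu/2\rceil-1$ in the deviation case. By (L2), $\tau_J(x)\ge-1-6J$. Then (3.6) gives $\pi_j(x)=0$ for $j>J$, so the auxiliary answer equals the true one. For phases $J\ge T$ nothing is omitted. By induction, the true and auxiliary runs coincide on $(*)$.

At the end, a linear chain with $T>t$ has no exposed row of index $T$. A deviation chain with fewer than $\nu T/2$ queries has at most $\lceil\nu/2\rceil-1$ of them. Now $(*)$ and (L2) give the claim. □

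**Theorem 3.2.** Let $G_1\ge\dots\ge G_K>0$ and $S(G)=\sum_{i=1}^Ki^{1/4}G_i^{1/2}$. There is an absolute constant $\kappa_2>0$ such that, for all $R>0$, $1\le p\le K$ and $t\ge K/p$,
$$\mathcal E_p(t;G,R)\ge\kappa_2\Big(\|G\|_2+\frac{S(G)^2}{p^2}\Big)\frac{R^2}{t^2}. \tag{3.9}$$

*Proof.* It suffices to prove each of the two terms separately. In each case, choose $d$ so that the event in Lemma 3.4 has probability at least $1/2$. If the error is at least $\Delta$ on this event, then by averaging some fixed regular instance has expected error at least $\Delta/2$.

*First term.* Use one linear chain with $T=t+1$, scaled so that
$$\alpha/\beta^2=\|G\|_2/6,\qquad\beta^2=R^2/(64T^3).$$
Its constants are $G_i$, and $X$ lies in the ball of radius $R$. By (3.8), we may take
$$\Delta=\alpha T=\frac{\|G\|_2R^2}{384(t+1)^2}.$$

*Second term.* Put $M=pt\ge K$. Let $B_0=\{1\}$ and $B_l=\{2^{l-1}+1,\dots,2^l\}$ for $1\le l\le\log_2K$. Define
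$$\nu_l=|B_l|,\qquad\gamma_l=G_{2^l},\qquad\sigma_l=\nu_l^{5/4}\gamma_l^{1/2},\qquad\sigma=\sum_l\sigma_l,\qquad\lambda_l=\sigma_l/\sigma .$$
Group the terms of $S(G)$ by $2^l\le i<2^{l+1}$ and use $2^l\le2\nu_l$. This gives $S(G)\le2^{3/2}\sigma$.

On $B_l$, place a deviation chain of length $T_l=\lceil4\lambda_lM/\nu_l\rceil$, scaled so that
$$\alpha_l/\beta_l^2=\gamma_l\nu_l^{3/2}/150,\qquad\beta_l^2=\lambda_lR^2/(64\nu_lT_l^3).$$
Its constants equal $\gamma_l$, and $\gamma_l\le G_i$ for $i\in B_l$. Its feasible set has squared radius $\lambda_lR^2$. So when the chains are regular, their sum satisfies Assumptions A and B.

A chain with at least $\nu_lT_l/2$ queries uses at least $2\lambda_lM$ of the $M$ available queries. The weights $\lambda_l$ of such chains sum to at most $1/2$. The weights of chains with $4\lambda_lM<\nu_l$ sum to at most $K/(4M)\le1/4$.

The remaining chains have total weight at least $1/4$ and satisfy $T_l\le8\lambda_lM/\nu_l$. By Lemma 3.4 and (3.8), each contributes an error of at least
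$$\alpha_lT_l=\frac{\gamma_l\nu_l^{1/2}\lambda_lR^2}{9600\,T_l^2}\ \ge\ \frac{\lambda_l\,\sigma^2R^2}{614400\,M^2}.$$
All other chains contribute nonnegative errors. Summing, we may take $\Delta=S(G)^2R^2/(2\cdot10^7M^2)$. □

**Corollary 3.1.** For $t\ge2\lceil K/p\rceil$,
$$\kappa_2\Big(\|G\|_2+\frac{\|G\|_{2/5}}{p^2\sqrt{1+\ln K}}\Big)\frac{R^2}{t^2}\ \le\ \mathcal E_p(t;G,R)\ \le\ \kappa_1\Big(\|G\|_2+\frac{\|G\|_{2/5}}{p^2}\Big)\frac{R^2}{t^2}.$$
If all $G_i$ equal $G_{\max}$, then
$$\mathcal E_p(t;G,R)=\Theta\Big(\frac{K^{5/2}G_{\max}R^2}{p^2t^2}\Big).$$

*Proof.* By Hölder's inequality,
$$\sum_iG_i^{2/5}=\sum_i\big(i^{1/4}G_i^{1/2}\big)^{4/5}i^{-1/5}\le S(G)^{4/5}(1+\ln K)^{1/5}.$$
Thus $\|G\|_{2/5}\le S(G)^2\sqrt{1+\ln K}$, and the first claim follows from (3.5) and (3.9).

For equal constants, $\|G\|_{2/5}=K^{5/2}G_{\max}$ and $S(G)^2\ge\frac{16}{25}K^{5/2}G_{\max}$. Also $\|G\|_2\le K^{5/2}G_{\max}/p^2$, because $p\le K$. □

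## 4 Application

Suppose $K$ agents share several resources, and agent $i$ consumes the vector $\psi_i(x_i)$. Assume $\psi_i$ is $b_i$-Lipschitz on $X_i$ and has convex $C^1$ components. Let the congestion cost be
$$g(x)=\Phi\Big(\sum_i\psi_i(x_i)\Big),$$
where $\Phi$ is convex and nondecreasing with an $L$-Lipschitz gradient. The block gradients of $g$ need not be Lipschitz, for instance when $\psi_i$ is a multiple of $|x_i|^{3/2}$ on $[-1,1]$. The bounds in [1, 8, 16] then do not apply.

Take
$$u_i(z_i;x)=g(x)+\Big\langle\nabla\Phi\Big(\sum_j\psi_j(x_j)\Big),\,\psi_i(z_i)-\psi_i(x_i)\Big\rangle+\frac{Lb_i^2}2\|z_i-x_i\|^2 .$$
As in Proposition 3.3, Assumption B holds with $G_i=2Lb_i\|b\|_2$. Subproblem (2.2) is agent $i$'s regularized response to the current prices $\nabla\Phi$.

By Theorem 3.1, the fully parallel rate $O(L\|b\|_2^2R^2/t^2)$ is reached as soon as $p\ge(\|b\|_{2/5}/\|b\|_2)^{1/2}$. If $b_i=i^{-2}$, on the order of $K^{1/4}$ processors suffice. With that many processors, the benchmark (1.2) is larger by a factor of order $K^{3/2}$.

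## 5 Discussions and Conclusions

**Why the exponent 2/5?** Block $i$ is visited with frequency proportional to $\sqrt{c_i}$, and the sweep contracts when $\sum_iG_i^2/c_i^2$ is small. Minimizing $\sum_i\sqrt{c_i}$ under this constraint gives $c_i\propto G_i^{4/5}$, and the minimum is of order $\|G\|_{2/5}^{1/2}$.

**Linear rate.** Suppose $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\operatorname{argmin}f)^2$. By (3.5), restarting APSUM every $O(K/p+\Lambda/\sqrt\mu)$ rounds halves the expected error each time.

**What remains open.** For general $G$, the two bounds differ by a factor of at most order $\sqrt{1+\ln K}$ in the error, or $(1+\ln K)^{1/4}$ in the number of rounds. We have not closed this gap. It is absent for equal constants, for $p=K$, and for $G_i=i^{-a}$ with any fixed $a\ge0$ other than $5/2$. The lower bound uses high-dimensional blocks. The absolute constants are large, and we make no claim about practical running time.

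**Conclusions.** The upper approximations of [6] support an $O(1/t^2)$ rate for every number of processors, and weakly coupled blocks need only rare visits. When only $G_{\max}$ is specified, the optimal error is of order $K^{5/2}G_{\max}R^2/(pt)^2$, and no block selection rule can lower that order.
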